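# Fair and Efficient Allocation with Initial Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boehmer and Kreisel recently introduced initial utilities into the allocation of indivisible resources, so that envy compares final outcomes. Their fairness guarantees come with no efficiency beyond completeness. We show that, for additive utilities, such guarantees can be combined with Pareto optimality. Utilities are *diminishing* if no agent values a resource more than an agent with lower initial utility does. In this case, there always is a fractionally Pareto optimal (fPO) allocation that satisfies EF1-init, the analog of envy-freeness up to one resource. No weaker condition on individual resources guarantees even a complete EF1-init allocation. Our result follows from a theorem for arbitrary nonnegative additive utilities: fPO is always compatible with a new notion, referee-EF1-init, which implies EF1-init for efficient allocations when utilities are diminishing. For integer inputs, we compute a Pareto optimal allocation with the same fairness guarantee in pseudo-polynomial time. Unlike in the classical setting, no monotone welfare ordering yields EF1-init, even for four agents with diminishing utilities. We use instead an auction whose budgets depend on the prices. We also prove that EF1-init and fPO are compatible for chores with positive, additive, diminishing costs.

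## 1 Introduction

A program that distributes treatments, tutoring or social support has two goals. It should be fair to recipients who start from different positions, and it should not waste its resources. If all recipients start from the same position and have additive utilities, the two goals are compatible. Caragiannis et al. [3] showed that maximizing Nash welfare gives an allocation that is envy-free up to one resource (EF1) and Pareto optimal (PO).

Boehmer and Kreisel [2] model unequal starting positions by giving each agent an *initial utility*. Their notion EF1-init adds the initial utilities to both sides of the envy comparison and thereby expresses *equality of outcome*. They show that complete EF1-init allocations need not exist. They then give a round-robin algorithm for another notion, min-EF1-init, which implies EF1-init when utilities are diminishing.

Round-robin can return an allocation that all agents would prefer to replace. For equality of outcome, this matters particularly, because a standard objection to the principle is that it may achieve equality by making everyone worse off. We therefore ask whether the compatibility of EF1 and PO survives the introduction of initial utilities.

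### 1.1 Our Contributions

Utilities and costs are additive throughout.

In Section 3, we show that the existing approaches do not suffice. Min-EF1-init is incompatible with fPO, even for two agents with diminishing utilities. Moreover, no monotone ordering of utility vectors always selects a complete EF1-init allocation, even for four agents with diminishing utilities and identical resources. This rules out Nash welfare and leximin, with or without the initial utilities added.

In Section 4, we introduce *referee-EF1-init*. It requires EF1-init towards every agent who started at least as well off and holds something of value to the envious agent. In the opposite direction, it limits compensation to what a worse-off agent, the *referee*, needs to close the gap. Our main result is Theorem 4.3:

> Every instance with nonnegative additive utilities has an allocation that is referee-EF1-init and fPO. For integer inputs, an allocation that is referee-EF1-init and PO can be computed in pseudo-polynomial time.

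For diminishing utilities, these allocations are EF1-init. This leads to an exact characterization (Theorem 4.8). Fix the order of the initial utilities and a set of admissible resource types. Then complete EF1-init allocations always exist if and only if EF1-init and fPO allocations always exist, and both hold exactly when all types are diminishing. If utilities are diminishing only up to a factor $\rho$, we overcompensate each initial gap by a factor of at most $\rho$, up to one resource. This factor is optimal even without efficiency.

The proof uses a market that pays each agent the price of their initial disadvantage. Budgets then rise with prices, so bidding need never come to rest. We let it continue and show that the allocation is fair when a suitable potential sets a sufficiently high record.

In Section 5, we combine the same budgets with a technique of Mahara [9] to obtain EF1-init and fPO allocations of chores with positive diminishing costs.

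### 1.2 Related Work

The model, EF1-init, min-EF1-init and diminishing utilities are due to Boehmer and Kreisel [2]. So is the idea of measuring compensation by the utilities of worse-off agents. The nearest other model is the completion of a frozen partial allocation. There, Prakash HV et al. [13] show that deciding the existence of an EF1 and PO completion is NP-hard, and that Nash welfare can miss such a completion. Their version of EF1 may discard a frozen resource, so it does not imply EF1-init.

Without initial utilities, Barman et al. [1] proved that EF1 and fPO allocations exist and computed EF1 and PO allocations in pseudo-polynomial time. Mahara [9] proved existence for chores. These statements are the special cases of ours in which all initial utilities are equal. We use the idea of [1] of certifying fairness by prices up to one resource. Multiplicative bidding is familiar from the auctions of Garg and Kapoor [5] for divisible goods. Private auxiliary items appear, for example, in the work of Lin et al. [7]. Our budget formula has the form of Myerson's payment identity [10].

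In economies with divisible goods, envy-freeness can conflict with efficiency when skills differ [11], and it can be unattainable when agents have non-transferable handicaps [4]. Piketty [12] restores compatibility in production economies under a Spence–Mirrlees-type condition. Diminishing utilities play a similar role here.

## 2 Preliminaries

An instance consists of a set $A$ of $n$ agents and a set $R$ of $m$ resources. Agent $i$ has an additive utility function $u_i$ with values $u_i(r)\ge0$ and an initial utility $b_i\ge0$. Agent $i$ *values* $r$ if $u_i(r)>0$, and we assume that each resource is valued by some agent. A *level* is a maximal set of agents with equal initial utility.

An allocation $\mathcal X=(X_i)_{i\in A}$ consists of disjoint bundles. It is *complete* if they cover $R$. A *fractional bundle* is a vector in $[0,1]^R$. We identify sets with their indicator vectors and extend utilities and prices linearly. An allocation is *PO* if no allocation makes some agent better off and none worse off. It is *fPO* if no fractional allocation does so. Every PO allocation is complete.

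**Definition 2.1.** Let $\rho\ge1$. An allocation is *$\rho$-EF1-init* if for all $i,j\in A$ with $X_j\ne\emptyset$, some $r\in X_j$ satisfies
$$u_i(X_j\setminus\{r\})-u_i(X_i)\le \max\{b_i-b_j,\ \rho\,(b_i-b_j)\}.$$

For $\rho=1$, this reads $b_i+u_i(X_i)\ge b_j+u_i(X_j\setminus\{r\})$, which is *EF1-init*. A larger $\rho$ relaxes only the comparisons with $b_i>b_j$.

**Definition 2.2.** Utilities are *$\rho$-diminishing* if $u_i(r)\le\rho\,u_k(r)$ for all $r\in R$ whenever $b_k<b_i$. They are *diminishing* if this holds for $\rho=1$.

The definition does not compare agents within a level. Every instance with positive utilities is $\rho$-diminishing for some $\rho$.

Finally, an allocation is *min-EF1-init* [2] if all $i,j$ with $X_j\neq\emptyset$ satisfy two conditions.

- **(C1)** If $b_i\le b_j$, the EF1-init inequality holds for some $r\in X_j$.
- **(C2)** If $b_i>b_j$, then $u_i(X_i)\ge u_i(X_j\setminus(X^*\cup\{r\}))$ for some $r\in X_j$ and some $X^*\subseteq X_j$ with $\sum_{r'\in X^*}\min_{k:\,b_k<b_i}u_k(r')<b_i-b_j$.

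## 3 A First Attempt at Combining Fairness and Efficiency

We first determine what can be hoped for without efficiency. The *type* of a resource $r$ is the vector $(u_i(r))_{i\in A}$. The following extends the two-agent counterexample of [2].

**Proposition 3.1.** *Let $b_j<b_i$, and let $v$ be a type with $v_i>\rho v_j$. If all initial utilities are multiplied by a large enough constant, then an instance consisting of sufficiently many resources of type $v$ has no complete $\rho$-EF1-init allocation.*

*Proof.* Let $\Delta=b_i-b_j$ after scaling. Suppose such an allocation exists, and write $x_k=|X_k|$. Some agent holds at least $m/n$ resources and $v_i>0$, so $x_i>0$ for large $m$. The condition of $j$ towards $i$ gives $v_j(x_j-x_i+1)\ge\Delta$. Hence $v_j>0$ and $x_j\ge x_i>0$. The condition of $i$ towards $j$ gives $v_i(x_j-x_i-1)\le\rho\Delta$. Thus $\Delta(1/v_j-\rho/v_i)\le2$, which fails for large $\Delta$. ∎

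Since min-EF1-init is always satisfiable, it is the natural notion to try next.

**Proposition 3.2.** *There is an instance with two agents and positive diminishing utilities in which no allocation is min-EF1-init and fPO.*

*Proof.* Let $b=(0,3)$, and let the utilities for $r_1,r_2,r_3$ be $u_1=(4,4,2)$ and $u_2=(3,3,2)$. Consider an fPO allocation. If agent 1 holds both $r_1$ and $r_2$, then neither can belong to $X^*$. So (C2) requires $u_2(X_2)\ge3$, which is false.

Otherwise, agent 2 holds one of them, say $r_1$. If agent 1 held $r_3$, exchanging it for $3/5$ of $r_1$ would benefit both agents. Hence $r_1,r_3\in X_2$, and (C1) fails because $u_1(X_1)\le4<3+2$. ∎

One may still hope to obtain EF1-init for diminishing utilities by adapting Nash welfare. A *monotone welfare ordering* is a total preorder on utility vectors $(u_i(X_i))_{i\in A}$ under which increasing all coordinates gives a strictly better vector. It may depend arbitrarily on the initial utilities.

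**Theorem 3.3.** *Let $b=(0,0,10^5,10^5)$. For every monotone welfare ordering, there is an instance with these initial utilities, diminishing utilities and identical resources in which no optimal allocation is complete and EF1-init.*

*Proof.* Let $D=10^4$. Instance $I$ has $20000$ resources of type $(10,11,10,10)$. Instance $I'$ has $21120$ resources of type $(10,10,10,1)$. Thus $m=2D+4t$, with $t=0$ in $I$ and $t=280$ in $I'$.

In either instance, let $x_1,\dots,x_4$ be the bundle sizes of a complete EF1-init allocation. Then $|x_1-x_2|\le1$, $|x_3-x_4|\le1$ and $x_1-x_3\le D+1$. We also have $x_1-x_3\ge D-1$. For $x_3>0$, this is the condition of agent 1 towards agent 3. For $x_3=0$, it follows from $2D\le m\le2x_1+2$. So the numbers $x_1-D,\ x_2-D,\ x_3,\ x_4$ differ by at most 3 and have average $t$. Each is therefore at most $t+3$.

In $I$, the utility vector is thus at most $(100030,110033,30,30)$. The bundle sizes $(10004,11004,4,31)$ are feasible in $I'$ and exceed this vector in every coordinate.

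In $I'$, the utility vector is at most $(102830,102830,2830,283)$. The bundle sizes $(10284,9349,284,29)$ are feasible in $I$ and exceed this vector in every coordinate.

If both instances had an optimal allocation that is complete and EF1-init, each optimum would be strictly better than the other. ∎

## 4 An Envy Notion Compatible with Efficiency

We define our notion in Section 4.1, present the algorithm in Section 4.2 and analyze it in Section 4.3. Section 4.4 returns to EF1-init.

### 4.1 Referee EF1 with Initial Utilities

In Proposition 3.2, closing the initial gap would take only part of a resource, but $X^*$ must consist of whole resources. We therefore allow the *hypothetical* compensation to be fractional. The allocation itself remains integral.

**Definition 4.1.** An allocation is *referee-EF1-init* if there are sets $Z_j\subseteq X_j$ with $|X_j\setminus Z_j|\le1$ such that every agent $i$ satisfies the following.

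- **(R1)** If $b_j\ge b_i$ and $u_i(X_j)>0$, then $b_i+u_i(X_i)\ge b_j+u_i(Z_j)$.

Moreover, unless $i$ is in the lowest level, there is a *referee* $k$ with $b_k<b_i$ such that:

- **(R2)** If $b_j<b_i$, then $Z_j$ is not a sum $x+y$ of fractional bundles with $u_k(x)>b_i-b_j$ and $u_i(y)>u_i(X_i)$.
- **(R3)** For some $h\in\{i,k\}$, we have $b_i+u_i(X_i)\ge b_j+u_h(Z_j)$ for all $j$ with $b_j<b_i$.

Condition (R1) says that initial disadvantages are compensated. It differs from (C1) by exempting bundles that are worthless to $i$, and efficiency forces some such exemption. If $b=(0,2)$ and each agent values only one private resource, at 1, then the unique PO allocation violates (C1).

Condition (R2) excludes overcompensation. Agent $j$ must not hold both more than the referee needs to close the gap and a remainder that $i$ prefers to $X_i$.

Condition (R3) says that either $i$ envies no worse-off agent under EF1-init, or the referee judges that none of them has overtaken $i$. In the latter case, taking $j=k$ shows that the referee also ends no better off than $i$, up to one resource.

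**Proposition 4.2.** *Let $\mathcal X$ be referee-EF1-init.*

1. *If $\mathcal X$ is PO and utilities are $\rho$-diminishing, then $\mathcal X$ is $\rho$-EF1-init.*
2. *$\mathcal X$ satisfies (C2) with up to two resources removed instead of one.*

*Proof.* Let $X_j\neq\emptyset$ and $\Delta=b_i-b_j$. If $\Delta>0$, let $k$ be the referee of $i$.

(1) For $\Delta\le0$, the claim is (R1) unless $u_i(X_j)=0$. This exception is harmless if $\Delta=0$. If $\Delta<0$, it implies $u_j(X_j)=0$, which contradicts PO.

For $\Delta>0$, suppose that $u_i(Z_j)>u_i(X_i)+\rho\Delta$. Then some $\theta\in(0,1)$ satisfies $u_i(\theta Z_j)>\rho\Delta$ and $u_i((1-\theta)Z_j)>u_i(X_i)$. Since $u_k(\theta Z_j)>\Delta$, this violates (R2).

(2) Choose an inclusion-maximal $X^*\subseteq Z_j$ with $u_k(X^*)<\Delta$. This set is admissible in (C2). If $|Z_j\setminus X^*|\le1$, we are done. Otherwise, pick $r\in Z_j\setminus X^*$ and let $T=Z_j\setminus(X^*\cup\{r\})$. Maximality gives $u_k(X^*\cup\{r\})\ge\Delta$ and $u_k(T)>0$. If $u_i(T)>u_i(X_i)$, then $y=(1-\theta)T$ and $x=Z_j-y$ violate (R2) for small $\theta>0$. Hence $u_i(T)\le u_i(X_i)$. ∎

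### 4.2 An Auction Guaranteeing Referee EF1 and Efficiency

**Idea.** Suppose that a unit of utility costs agent $i$ the amount $w_i$, and that $i$ has budget $e_i$. Two agents with $b_i<b_j$ do not envy each other if
$$w_i(b_j-b_i)\le e_i-e_j\le w_j(b_j-b_i).$$
We therefore fix a target outcome $\lambda$ and pay each agent for the distance from $b_i$ to $\lambda$. At height $s$, the rate is the largest $w_k$ among the agents who start at or below $s$. We raise $\lambda$ as far as the current bundles permit and let a bottleneck agent bid. Private tokens of small value keep the numbers $w_i$ under control when some utilities are zero.

**Parameters.** Multiply all utilities and initial utilities by a common factor, so that positive utilities are at least 1 and distinct initial utilities differ by at least 1. Integer inputs need no scaling. Fix
$$V=1+\sum_{r\in R}\max_{i\in A}u_i(r),\qquad 0<\delta\le\frac1{8V},\qquad 0<\varepsilon\le\delta^7 .$$
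Each agent $i$ has a *token* $d_i$, worth $\delta$ to $i$ and nothing to the others. Resources and tokens are called *items*.

**States.** A *state* consists of positive prices $p$ on the items and disjoint sets of items $Y_i\ni d_i$. Define the *weights* and *budgets* by
$$w_i=\min_{r:\,u_i(r)>0}\frac{p(r)}{u_i(r)},\qquad W(s)=\max_{k:\,b_k\le s}w_k,\qquad e_i(p,\lambda)=\int_{b_i}^{\max\{b_i,\lambda\}}W(s)\,ds,$$
where the minimum ranges over items. Let $M=\max_iw_i$.

The *target* of the state is the largest $\lambda$ such that $e_i(p,\lambda)\le p(Y_i)$ for all $i$. It exists, and some agent attains equality, because budgets are continuous, nondecreasing and unbounded in $\lambda$. We write $e_i$ for the budget at the target.

A state is *balanced* if $M\ge1/\varepsilon$ and every agent $j$ satisfies:

- **(B1)** $p(Y_j\setminus\{r\})\le e_j+\varepsilon M$ for some $r\in Y_j$.
- **(B2)** $p(d_j)\le2(e_j+\varepsilon M)$.

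**Algorithm 1 (Auction with Initial Utilities).** While agents remain, do the following with the remaining agents and resources.

1. Set $Y_i=\{d_i\}$ and $p(d_i)=\delta/V$ for each agent. Set $p(r)=1$ for each resource.
2. While the state is not balanced, make a *bid*. Choose an agent $i$ with $p(Y_i)=e_i$ and an item $r$ attaining the minimum that defines $w_i$. Move $r$ to $Y_i$, where it may already be, and multiply $p(r)$ by $1+\varepsilon$.
3. Let $S=\{j:e_j\ge\delta^4M\}$. Set $X_j=Y_j\setminus\{d_j\}$ for $j\in S$. Remove the *block* $S$ together with its items.

**Theorem 4.3.** *Every instance with nonnegative additive utilities has an allocation that is referee-EF1-init and fPO. If all utilities and initial utilities are integers, then Algorithm 1 with $\delta=1/(8V)$ and $\varepsilon=\delta^7$ returns an allocation that is referee-EF1-init and PO. Its running time is polynomial in $V$ and the input length.*

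### 4.3 Proof of Theorem 4.3

We first analyze a single auction, that is, one execution of Steps 1–3. All notation refers to the agents and items that take part in it. The parameters $V,\delta,\varepsilon$ are the same in all auctions.

#### 4.3.1 An Initial Observation

Prices never decrease. Hence neither do the weights, nor the budgets for a fixed $\lambda$. Agents bid only on items that they value, so tokens never move.

**Observation 4.4.** *In every state, $w_iu_i(r)\le p(r)$ for all items $r$, and $p(r)\le(1+\varepsilon)w_iu_i(r)$ for all $r\in Y_i$. In particular, $e_i\le p(Y_i)\le2Vw_i$.*

*Proof.* The first inequality follows from the definition of $w_i$. The second holds initially, when $w_i=1/V$, and directly after $i$ bids on $r$. It persists until the next bid on $r$, since $w_i$ does not decrease. Finally, $u_i(Y_i)\le V$. ∎

#### 4.3.2 The Record Lemma

The target can fall as well as rise. An agent may therefore hold items bought with a budget that is no longer available. The following lemma finds a moment at which this effect is negligible for all agents at once.

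**Lemma 4.5 (Record Lemma).** *The auction reaches a balanced state within $O((n+m)V/\varepsilon^2)$ bids.*

*Proof.* Let the bidding continue forever, and write $p_t,\lambda_t,M_t$ for the values after $t$ bids. Let $\underline b$ be the lowest initial utility. An agent $i$ with $b_i=\underline b$ satisfies $w_i(\lambda_t-\underline b)\le e_i\le2Vw_i$. Hence
$$0\le\lambda_t-\underline b\le2V. \tag{1}$$

After $t\ge1$ bids, some item has received at least $t/(n+m)$ of them. Applying Observation 4.4 to its holder gives
$$2VM_t\ge(\delta/V)(1+\varepsilon)^{t/(n+m)}.$$
Thus the potential
$$\Phi_t=\lambda_t-\underline b+\varepsilon\ln M_t$$
reaches $2V+1$ within the stated number of bids. Let $t$ be the first time with $\Phi_t\ge2V+1$. We show that this state is balanced. By (1), $\varepsilon\ln M_t\ge1$, so $M_t\ge1/\varepsilon$.

For $\tau<t$, we have $\Phi_\tau<\Phi_t$, and so $\lambda_\tau\le\lambda_t+\varepsilon\ln(M_t/M_\tau)$. The function $e_j(p_\tau,\cdot)$ is nondecreasing with slope at most $M_\tau$. Using $\ln z\le z$ and $p_\tau\le p_t$, we obtain
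$$e_j(p_\tau,\lambda_\tau)\le e_j(p_\tau,\lambda_t)+\varepsilon M_\tau\ln\frac{M_t}{M_\tau}\le e_j(p_t,\lambda_t)+\varepsilon M_t. \tag{2}$$

Now fix an agent $j$. If $j$ has never bid, then $Y_j=\{d_j\}$ and $p_t(d_j)\le1\le\varepsilon M_t$, so (B1) and (B2) hold.

Otherwise, suppose that $j$ last bid in state $\tau<t$, on item $r$. In state $\tau$, the bundle of $j$ cost exactly $e_j(p_\tau,\lambda_\tau)$. Every item other than $r$ that $j$ holds at time $t$ belonged to this bundle and has not changed its price. Therefore
$$p_t(Y_j\setminus\{r\})\le e_j(p_\tau,\lambda_\tau),\qquad p_t(d_j)\le(1+\varepsilon)p_\tau(d_j)\le2e_j(p_\tau,\lambda_\tau).$$
Together with (2), this gives (B1) and (B2). If $j$ no longer holds $r$, any item of $Y_j$ can be removed in (B1). ∎

#### 4.3.3 The Block Lemma

In the final state of an auction, divide all prices by $M$. This scales weights and budgets by the same factor and preserves the target. From now on, $M=1$, and resources that nobody holds cost at most $\varepsilon$. Let $a$ be an agent with $w_a=1$.

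**Lemma 4.6 (Block Lemma).** *The block $S$ contains $a$ and is a union of lowest levels. Each $j\in S$ has $w_j\ge\delta^5$. The resources held by $S$ are exactly those that some agent in $S$ values.*

*Proof.* Observation 4.4, the inequality $2V\le1/(4\delta)$ and (B2) give
$$4\delta e_j\le w_j\le\frac{p(d_j)}{\delta}\le\frac{2(e_j+\varepsilon)}{\delta} \tag{3}$$
for all $j$. In particular, $e_a\ge\delta/2-\varepsilon\ge\delta/4$, so $a\in S$. Also, $w_j\ge4\delta^5$ for $j\in S$. The budget $e_j$ is a nonincreasing function of $b_j$, so $S$ is a union of lowest levels.

Agents value everything that they hold. Conversely, let $k\in S$ value a resource $r$. Then $p(r)\ge w_k\ge4\delta e_k>\varepsilon$, so some agent $j$ holds $r$. By Observation 4.4 and (3),
$$4\delta e_k\le p(r)\le\frac{w_j}{4\delta}\le\frac{e_j+\varepsilon}{2\delta^2},\qquad\text{so}\qquad e_j+\varepsilon\ge8\delta^3e_k .$$

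Suppose that $j\notin S$. Then $8\delta^3e_k<2\delta^4$, so $e_k<\delta/4\le e_a$ and hence $b_k>b_a$. Moreover, $e_j\ge8\delta^7-\varepsilon>0$, so $\lambda>b_j\ge b_k+1$. But $W(s)=1$ for $s\ge b_a$. Thus $e_k=\lambda-b_k>1$, contradicting $e_k<\delta/4$. ∎

Consequently, there are at most $n$ auctions, and the output is complete.

#### 4.3.4 Completing the Proof

We say that Definition 4.1 holds *with slack $s$* if it holds after $s$ is added to each occurrence of $u_i(X_i)$ and to the gap $b_i-b_j$ in (R2).

**Lemma 4.7.** *The output of Algorithm 1 is referee-EF1-init with slack $2\delta$.*

*Proof.* Consider an auction with block $S$. For $j\in S$, let $Z_j=X_j\setminus\{r\}$ with $r$ as in (B1). Then $p(Z_j)\le e_j+\varepsilon$.

Write $U_i=u_i(X_i)+2\delta$. For $i\in S$, we have $\varepsilon\le\delta^2w_i$. Observation 4.4 gives
$$e_i+\varepsilon\le w_i\bigl(u_i(X_i)+\delta+\varepsilon V+\delta^2\bigr)\le w_iU_i .$$
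All agents in $S$ start below the target. Hence, for $i,j\in S$,
$$p(Z_j)\le w_iU_i+e_j-e_i=w_iU_i+\int_{b_j}^{b_i}W(s)\,ds, \tag{4}$$
where the integral is negative if $b_j>b_i$.

For (R1), let $b_j\ge b_i$ and $u_i(X_j)>0$. By Lemma 4.6, the first condition prevents $j$ from leaving before $i$, and the second prevents $j$ from leaving after $i$. So they are in the same block. Since $W\ge w_i$ on $[b_i,b_j]$, inequality (4) yields
$$w_iu_i(Z_j)\le p(Z_j)\le w_i(U_i+b_i-b_j),$$
as required.

For (R2) and (R3), let $i$ be outside the lowest level. We use only the first auction and its block $S$.

**Case 1 ($i\in S$).** Let the referee $k$ have maximum weight among the agents with $b_k<b_i$. Every $j$ with $b_j<b_i$ lies in $S$, and (4) gives
$$p(Z_j)\le w_iU_i+w_k(b_i-b_j). \tag{5}$$
If $Z_j=x+y$, then $p(Z_j)\ge w_ku_k(x)+w_iu_i(y)$. So (5) implies (R2). For (R3), let $h\in\{i,k\}$ have the larger weight. Dividing (5) by $w_h$ gives $u_h(Z_j)\le U_i+b_i-b_j$.

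**Case 2 ($i\notin S$).** Take $k=h=a$, and let $b_j<b_i$. If $j\notin S$, then $u_a(Z_j)=0$ by Lemma 4.6. If $j\in S$, then $W\le1$ and $e_i<\delta^4$ give
$$u_a(Z_j)\le p(Z_j)\le e_j+\varepsilon\le b_i-b_j+e_i+\varepsilon\le b_i-b_j+2\delta .$$
In both cases, (R2) and (R3) follow. ∎

*Proof of Theorem 4.3.* Give each agent and each resource its normalized weight or price from the auction in which it left. Weights lie in $[\delta^5,1]$, and prices lie in $[\delta^5,2V]$. If $S$ is a block and $G$ is its set of resources, then
$$w_iu_i(r)\le p(r)\quad(i\in S,\ r\in G),\qquad p(G)\le\sum_{i\in S}w_iu_i(X_i)+\varepsilon V. \tag{6}$$

Let $x'$ be a fractional allocation with $u_i(x'_i)\ge u_i(X_i)$ for all $i$. Suppose that, in $x'$, every block before $S$ keeps all of its resources. By Lemma 4.6, the agents in $S$ then derive utility only from $G$. Hence (6) implies
$$\sum_{i\in S}w_i\bigl(u_i(x'_i)-u_i(X_i)\bigr)+\sum_{r\in G}p(r)\Bigl(1-\sum_{i\in S}x'_{ir}\Bigr)\le\varepsilon V. \tag{7}$$
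All summands are nonnegative. If they all vanish, then no agent in $S$ gains, and $S$ keeps all of $G$. By induction over the blocks, $x'$ is therefore no Pareto improvement, provided that (7) forces its summands to vanish.

**Existence.** Fix $\delta$ and let $\varepsilon\to0$. Along a subsequence, the allocation and the blocks are constant, and the weights and prices converge to positive limits. The limits satisfy (6), and hence (7), with $\varepsilon=0$. So this allocation is fPO. By Lemma 4.7, it is referee-EF1-init with slack $2\delta$.

Now let $\delta\to0$. There are finitely many choices of an fPO allocation, the sets $Z_j$, and the agents $k,h$ for each $i$. One choice therefore works for arbitrarily small slack. A violation of (R1), (R2) or (R3) consists of strict inequalities and would persist under small slack. So this choice works with slack zero.

**Computation.** Let the input be integral, $\delta=1/(8V)$ and $\varepsilon=\delta^7$. If $x'$ is integral, each positive summand in (7) is at least $\delta^5>\varepsilon V$. Thus the output is PO.

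Since $2\delta<1$, the slack can be dropped from the integer inequalities (R1) and (R3). For (R2), consider
$$s^*=\max_{x+y=Z_j}\ \min\{u_k(x)-(b_i-b_j),\ u_i(y)-u_i(X_i)\}.$$
By Lemma 4.7, $s^*\le2\delta=1/(4V)$. As in the fractional knapsack problem, some optimum splits at most one resource $r$. As a function of $x_r$, the objective is the minimum of two lines with integer intercepts and slopes $u_k(r)$ and $-u_i(r)$. Its maximum is attained at an endpoint or at their crossing. So $s^*$ is an integer or a fraction with denominator $u_k(r)+u_i(r)\le2V$. It follows that $s^*\le0$, which is (R2).

By Lemma 4.5, the number of bids is polynomial in $n$, $m$ and $V$. Hence so is the encoding length of the prices. Each target is found by solving at most $n$ piecewise linear equations with at most $n$ pieces each. This proves the bound on the running time. ∎

### 4.4 Consequences for EF1-init

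We can now say exactly which resources allow EF1-init. Requiring efficiency does not change the answer.

**Theorem 4.8.** *Fix $\rho\ge1$, an ordered partition of the agents into levels, and a set $\mathcal T$ of nonzero types. Consider all instances with these levels, arbitrary gaps between them, and any number of resources with types in $\mathcal T$. The following are equivalent.*

1. *Every such instance has a complete $\rho$-EF1-init allocation.*
2. *Every such instance has an allocation that is $\rho$-EF1-init and fPO.*
3. *Every such instance has $\rho$-diminishing utilities.*

*Proof.* Theorem 4.3 and Proposition 4.2 show that (3) implies (2). Since fPO allocations are complete, (2) implies (1). Proposition 3.1 shows that (1) implies (3). ∎

The factor $\rho$ need not fall on the better-off agents. Apply the theorem to the initial utilities $\sigma b_i$, where $1/\rho\le\sigma\le1$. Then the initial gap counts $\sigma$ times in comparisons with a better-off agent, and $\rho\sigma$ times in comparisons with a worse-off agent. For $\sigma=1/\rho$, nobody envies a worse-off agent under EF1-init. For $\rho$-diminishing utilities, this gives an interpolation of the kind that Boehmer and Kreisel ask for.

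For divisible resources, envy disappears entirely.

**Corollary 4.9.** *If utilities are diminishing, there is a Pareto optimal fractional allocation $x$ such that $b_i+u_i(x_i)\ge b_j+u_i(x_j)$ whenever $x_j\ne0$.*

*Proof.* Cut each resource into $N$ equal pieces, apply Theorem 4.8 with $\rho=1$, and take a convergent subsequence as $N\to\infty$. The value of a piece tends to zero, which gives the inequalities. The Pareto optimal fractional allocations form a finite union of faces of a polytope, so they contain the limit. ∎

## 5 Chores with Initial Utilities

Now let $R\neq\emptyset$ be a set of chores with additive costs $c_i(r)>0$. All chores must be assigned, and agent $i$ ends with $b_i-c_i(X_i)$. Costs are *$\rho$-diminishing* if $c_i(r)\le\rho\,c_k(r)$ for all $r$ whenever $b_k<b_i$. An allocation is *$\rho$-EF1-init* if for all $i,j$ with $X_i\ne\emptyset$, some $r\in X_i$ satisfies
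$$c_i(X_i\setminus\{r\})-c_i(X_j)\le\max\{b_i-b_j,\ \rho\,(b_i-b_j)\}.$$

**Theorem 5.1.** *For chores with positive, additive, $\rho$-diminishing costs, there is an allocation that is $\rho$-EF1-init and fPO.*

The proof follows Mahara's scheme [9] of choosing weights by a fixed-point argument, an idea from Igarashi and Meunier [6], and then rounding on a forest. The new ingredient is the offset $o_i$ below. We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma: closed subsets $C_1,\dots,C_n$ of the standard simplex have a common point if each point $z$ lies in some $C_i$ with $z_i>0$.

*Proof.* For $z$ in the simplex, let
$$p(r)=\min_iz_ic_i(r),\qquad w_i=\max_r\frac{p(r)}{c_i(r)},\qquad o_i=w_i-z_i-\int_{\underline b}^{b_i}W(s)\,ds,$$
with $W$ and $\underline b$ defined as before. A pair $(i,r)$ is *tight* if $p(r)=z_ic_i(r)$, and an allocation is *tight* if it uses only tight pairs. We have $w_i\le z_i$, with equality if $i$ belongs to a tight pair. The *score* of $i$ in an allocation is $p(X_i)+o_i$.

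Assume first that the costs are *generic*, meaning that the tight pairs form a forest for every positive $z$.

**Choosing the weights.** Let $C_i$ be the set of points $z$ at which $i$ has minimum score in some tight allocation. It is a finite union of closed sets. Every interior point lies in some $C_i$. On the boundary, $p=0$ and $w=0$, so the score of $i$ is $-z_i$. There, $z\in C_i$ holds exactly if $z_i$ is maximal. Thus the KKM lemma gives a point $z\in\bigcap_iC_i$, and this point is interior.

Choose a tight allocation $\mathcal X$ that maximizes the minimum score $\mu$, and put $E_i=\mu-o_i$. Then $p(X_i)\ge E_i$ for all $i$. Let $P_i$ be the set of chores that are tight only for $i$. The allocation witnessing $z\in C_i$ gives $i$ all of $P_i$ and a score of at most $\mu$. Hence $p(P_i)\le E_i$.

**Rounding.** Root each tree at an agent and process the agents from the top down. Suppose that the current agent $i$ has $X_i\neq\emptyset$ and $p(X_i\setminus\{r\})>E_i$ for all $r\in X_i$. Since $p(P_i)\le E_i$, the bundle $X_i$ contains a chore that is neither in $P_i$ nor the parent of $i$. This chore has a child agent, who is not yet processed. Give the chore to that agent, and repeat as long as possible.

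These moves preserve tightness and all inequalities $p(X_j)\ge E_j$. At the end, every nonempty $X_i$ contains a chore $r$ with $p(X_i\setminus\{r\})\le E_i$.

**Fairness and efficiency.** For such an agent $i$, we have $w_i=z_i$. Hence, for every $j$,
$$w_i\bigl(c_i(X_i\setminus\{r\})-c_i(X_j)\bigr)\le p(X_i\setminus\{r\})-p(X_j)\le o_j-o_i\le\int_{b_j}^{b_i}W(s)\,ds .$$
If $b_i\le b_j$, the integral is at most $w_i(b_i-b_j)$. If $b_i>b_j$, it is at most $\rho w_i(b_i-b_j)$, because $b_k<b_i$ implies $w_k\le\rho w_i$. So $\mathcal X$ is $\rho$-EF1-init. Each chore goes to an agent minimizing $w_ic_i(r)$, and $w>0$. So $\mathcal X$ is fPO.

**General costs.** A cycle of tight pairs forces two distinct monomials in the costs to be equal, so generic costs are dense. Approximate the given costs by generic ones. These are $\rho_t$-diminishing for some $\rho_t\ge\rho$ with $\rho_t\to\rho$. The ratios $w_i/w_k\le\max_rc_k(r)/c_i(r)$ remain bounded. Along a subsequence, the allocation and the removed chores are therefore constant, and the normalized weights converge to a positive vector. Both conclusions pass to the limit. ∎

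## 6 Discussion

For additive utilities, every class of resource types that guarantees complete EF1-init allocations also guarantees fractionally Pareto optimal ones. Outside these classes, referee-EF1-init remains compatible with efficiency. Initial utilities do change how such allocations must be found: maximizing a monotone welfare ordering fails, whereas pricing the initial gaps succeeds.

**Limitations.** We inherit the assumption that initial utilities are known and comparable across agents. As with min-EF1-init, better-off agents receive little protection when a worse-off agent has almost no value for the resources in question. Our algorithm guarantees PO rather than fPO, and the polynomial bounding its running time has a large degree. For chores, we prove only existence. The results cannot extend to submodular utilities, nor, with fPO, to mixtures of goods and chores: Mackenzie and Suzuki [8] give counterexamples to both without initial utilities.

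**Directions for Future Work.** The first question is whether EF1-init and PO allocations for diminishing utilities can be computed in polynomial time when utilities are encoded in binary. Second, Proposition 3.2 leaves open whether min-EF1-init is compatible with PO for positive utilities. Third, the Record Lemma needs little more than monotone budgets and a bounded target. It may therefore apply to other fairness requirements under which an agent's entitlement depends on the prices.
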